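# Tight High-Probability Gradient Bounds for Parameterized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational quantum algorithm starts from one random parameter vector, whereas barren plateaus are diagnosed by a variance, which averages over all of them. For circuits of Clifford gates and Pauli rotations, Letcher, Woerner and Zoufal bounded this variance in terms of light-cones and showed how to estimate it classically. However, a variance $V$ by itself guarantees a large gradient only with probability of order $V$. In this work, we strengthen their theorem to bounds that hold with high probability, at any depth and width and without design assumptions. For a Pauli observable of any weight and any input state, the geometric mean of the magnitude of the loss, or of any partial derivative, is at least its variance. This inequality is sharp. For arbitrary normalized observables and product inputs, the magnitude is at least $V^{O(\log\log(1/V))}$ with probability $0.99$. One further layer of single-qubit rotations extends this to all input states. The double logarithm is necessary: we construct a bounded mixed observable with no barren plateau whose entire gradient is $n^{-\Omega(\log\log n)}$ with probability tending to one.

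## 1 Introduction

Barren plateaus are among the main obstacles to training variational quantum algorithms (VQAs) on many qubits [1, 2]. They are usually ruled out by proving that the variance of the loss, or of a partial derivative, is at least inverse polynomial. Letcher, Woerner and Zoufal [3] gave a general tool for doing so. For Clifford and Pauli-rotation circuits that begin with two layers of single-qubit rotations, they decomposed the variance over Pauli terms, reduced it to an average over Clifford circuits, and bounded it on both sides by light-cones.

An upper bound on the variance controls most initializations, by Chebyshev's inequality. A lower bound does not. If $|F|\le1$ and $\mathbb E[F^2]=V$, then $F^2\ge V/2$ with probability at least $V/2$, and the second moment gives essentially nothing more. The Clifford average of [3] illustrates this. For a stabilizer input and a Pauli observable, it reproduces the true variance $V$, yet the loss is exactly zero on a fraction $1-V$ of the Clifford points. A variance of $1/n^2$ therefore leaves open whether the gradient is negligible at almost every initialization.

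We make two contributions. First, we prove that a large variance forces large values at most parameters (Theorem 1). The bounds do not depend on the number of qubits, the number of gates or the connectivity, and they apply to the loss and to each partial derivative. In particular, the light-cone lower bound of [3] also bounds the *geometric mean* of the magnitude of the loss.

Second, we determine the exact order of the gap between variance and typical value (Theorem 2). It is polynomial for Pauli observables. For general observables it is superpolynomial, by precisely a double logarithm in the exponent. Thus the mixed observables of [3], with polynomially bounded norm, have typical gradients of at least $n^{-O(\log\log n)}$ on shallow circuits, and this cannot be improved.

Section 2 gives the setting and reviews earlier work. Section 3 states the results and Section 4 lists open questions. The proofs are in the appendices.

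## 2 Background

### 2.1 Variational Quantum Algorithms

We consider losses
$$\mathcal L(\theta)=\operatorname{Tr}\big(U(\theta)\rho\,U^\dagger(\theta)H\big),\qquad H=\sum_{\alpha}c_\alpha P_\alpha,$$
where $\rho$ is an $n$-qubit state and the $P_\alpha$ are Pauli strings. The identity term only shifts the loss, so we take $c_0=0$. We write $\mathcal L_\alpha$ for the loss of $P_\alpha$, $\|H\|$ for the operator norm, and
$$\|H\|_2=\Big(\sum_\alpha c_\alpha^2\Big)^{1/2}\le\|H\|.$$
Rotations are $R_G(t)=e^{-itG/2}$, and logarithms are natural.

### 2.2 Barren Plateaus

A loss has a barren plateau if the variances of its partial derivatives decay exponentially in $n$. To describe a typical initialization, we use instead the probabilities $\Pr[|F|\le\varepsilon]$ and the geometric mean, or Mahler measure,
$$\operatorname{GM}[F]=\exp\mathbb E\log|F|.$$
If $|F|\le 1$, Markov's inequality applied to $-\log|F|$ gives
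$$\Pr\big[\,|F|<\operatorname{GM}[F]^{1/\delta}\,\big]\le\delta. \tag{1}$$

### 2.3 Locality

The weight $|Q|$ of a Pauli string is its number of non-identity factors. As in [3], an observable is *mixed* if some term of weight $O(1)$ has a coefficient of magnitude at least $1/\operatorname{poly}(n)$. Its other terms are unrestricted.

### 2.4 Related Work

Heyraud et al. [4] and Nemkov et al. [5] also compute variances from Clifford circuits. Later work estimates or bounds variances for noisy circuits [6, 7, 8], and modifies circuits so that the variance becomes large [9]. These results concern second moments. Mele et al. [10] convert a variance bound into a statement that the gradient is large with probability $1/\operatorname{poly}(n)$. For photonic circuits, Makarovskiy et al. [11] formulate the step from variance to typical behavior as an assumption.

Limiting distributions are known in special regimes. These include Haar-random circuits [12], approximately uniform circuits of large algebraic dimension [13], and wide circuits with small light-cones and extensive observables [14]. Our bounds hold for each finite circuit, including those far from any such limit. Nemkov [15] uses the term anti-concentration for a different property, the small overlap between the regions where two Pauli losses are large.

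On the analytic side, the small-ball inequality of Carbery and Wright [16] depends on the total degree, which here can be as large as the number of gates. General comparisons of Mahler measure with $L^p$ norms lose a factor exponential in the number of variables [17]. Nazarov, Sodin and Volberg [18] prove dimension-free sublevel estimates for functions bounded on a complex ball. We borrow their strategy of restricting to a line and applying a Cartan–Remez estimate, but we select the line by an entropy argument.

## 3 Results

### 3.1 Main Theorem

**Definition 1 (Circuit classes).** The class $\mathcal U_0$ consists of all circuits of Clifford gates and rotations $R_G(\theta_k)$, where $G$ is any Pauli string. Each rotation has its own parameter, and the parameters are independent and uniform on $[-\pi,\pi]$. Such a circuit lies in $\mathcal U_\ell$ if it begins with $\ell$ layers of single-qubit rotations on all qubits, with consecutive rotations on each qubit having different axes.

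The class studied in [3] is $\mathcal U_2$.

**Definition 2 (Light-cone bounds [3]).** Let $\mathcal D$ be the uniform distribution on parameter vectors with entries in $\{0,\pi/2\}$. For $\theta\sim\mathcal D$, let $\Delta_\alpha^\theta$ be the weight of $U^\dagger(\theta)P_\alpha U(\theta)$. For a product state $\rho=\bigotimes_i\rho_i$, put $\Omega(\rho)=\prod_i\sum_\sigma\operatorname{Tr}(\sigma\rho_i)^2$, where $\sigma$ ranges over the two axes other than that of the first rotation on qubit $i$. Set
$$\Lambda^-_\alpha=\Omega(\rho)\,\mathbb E_{\mathcal D}\big[4^{-\Delta^\theta_\alpha}\big],\qquad \Lambda^+_\alpha=\mathbb E_{\mathcal D}\big[2^{-\Delta^\theta_\alpha}\big].$$

Theorem 1 of [3] states that, for $U\in\mathcal U_2$ and $\alpha\neq0$,
$$\operatorname{Var}[\mathcal L]=\sum_\beta c_\beta^2\operatorname{Var}[\mathcal L_\beta],\qquad \operatorname{Var}[\mathcal L_\alpha]=\max_k\operatorname{Var}[\partial_k\mathcal L_\alpha]=\mathbb E_{\mathcal D}[\mathcal L_\alpha^2], \tag{2}$$
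and that $\Lambda_\alpha^-\le\operatorname{Var}[\mathcal L_\alpha]\le\Lambda_\alpha^+$ for product states. Our main result turns these second moments into statements about most parameters.

**Theorem 1.** *Let $F$ be the loss $\mathcal L$ or any partial derivative $\partial_k\mathcal L$. Suppose $V=\operatorname{Var}[F]>0$, and let $0<\delta\le1/2$.*

*(i) If $U\in\mathcal U_0$, $\rho$ is any state and $H$ is a Pauli string, then*
$$V\le\operatorname{GM}[F]\le\sqrt V\qquad\text{and}\qquad\Pr\big[\,|F|<V^{1/\delta}\,\big]\le\delta.$$

*(ii) Let $H$ be any observable, and assume one of the following:*

- *(a) $U\in\mathcal U_2$, $\rho$ is a product mixed state, and $\|H\|_2\le1$;*
- *(b) $U\in\mathcal U_3$, $\rho$ is any state, and $\|H\|_2\le1$;*
- *(c) $U\in\mathcal U_0$, $\rho$ is a pure stabilizer state, and $\|H\|\le1$.*

*If $0<v\le V$ and $K=2+\log\frac1{v\delta}$, then for every $y\in\mathbb R$,*
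$$\Pr\Big[\,|F-y|\le(\delta/K)^{CK}\,\Big]\le\delta,$$
*where $C$ is an absolute constant.*

For fixed $\delta$ and small $v$, the threshold in (ii) is $v^{O(\log\log(1/v))}$. In the other direction, $|F-\mathbb EF|\le\sqrt{V/\delta}$ with probability at least $1-\delta$. The variance therefore determines the typical size of $F$ from both sides. Since (ii) holds for every $y$, the loss cannot concentrate around any value on a finer scale.

The theorem needs only a lower bound on $V$. Whenever the Clifford sampling in (2) certifies a large variance, the same samples now certify a large gradient at most initializations. The light-cone bounds carry over as well.

**Corollary 1.** *For $U\in\mathcal U_2$, a product state $\rho$ and $\alpha\ne0$,*
$$\Lambda_\alpha^-\le\operatorname{GM}[\mathcal L_\alpha]\le\sqrt{\Lambda_\alpha^+},$$
*and the same bounds hold for at least one $\partial_k\mathcal L_\alpha$.*

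*Moreover, let $H$ be mixed with $\|H\|_2\le\operatorname{poly}(n)$. Let $U$ be an EfficientSU2 circuit with $O(\log n)$ depth, pairwise entanglement and $(R_Y,R_Z)$ layers, acting on $|0^n\rangle$. Then $\|\nabla\mathcal L\|_\infty\ge n^{-O(\log\log n)}$ with probability at least $1-1/\log n$.*

The polynomial bound in (i) extends to local Hamiltonians with any number of terms, provided the circuit ends with two rotation layers, as EfficientSU2 does.

**Corollary 2.** *Let $U\in\mathcal U_0$ end with two layers of single-qubit rotations about different axes, and let $\rho$ be any state. Suppose $\|H\|_2\le1$ and every term of $H$ has weight at most $q$. With $F,V,\delta$ as in Theorem 1,*
$$\Pr\big[\,|F|<\gamma V^{2/\delta}\,\big]\le\delta,$$
*where $\gamma>0$ depends only on $q$ and $\delta$.*

**Extensions.** Parts (i), (ii)(a) and (ii)(b) of Theorem 1 remain true if arbitrary Pauli channels are inserted after the initial layers. Here $V$ is the variance for the noisy circuit. See Part (G) of Appendix A.

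### 3.2 Optimality

Both lower bounds are already attained without entangling gates.

**Theorem 2.** *Let $U=\bigotimes_{i=1}^nR_Z(\phi_i)R_Y(\omega_i)$ and $\rho=|0^n\rangle\langle0^n|$. There are absolute constants $c_*,v_0>0$ with the following properties.*

*(i) For $H=Z^{\otimes n}$, we have $\operatorname{GM}[\mathcal L]=\operatorname{Var}[\mathcal L]=2^{-n}$.*

*(ii) Let $0<v\le v_0$ and $v\le\delta\le1/2$, and define $K$ as in Theorem 1. There are $n$ and $H$ with $\|H\|\le1$ and $\operatorname{Var}[\mathcal L]\ge v$ such that*
$$\Pr\Big[\,|\mathcal L|\le(\delta/K)^{c_*K}\,\Big]>\delta.$$

*(iii) For every large $n$ there is a mixed observable with $\|H\|\le1$, $\operatorname{Var}[\mathcal L]\ge1/(2n^2)$ and $\operatorname{Var}[\partial_{\omega_i}\mathcal L]\ge1/(2n^3)$ for all $i$, such that with probability $1-o(1)$,*
$$|\mathcal L|+\|\nabla\mathcal L\|_1\le n^{-c_*\log\log n}.$$

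The observable in (iii) is a function of the total magnetization, so it can be measured in the computational basis. It shows that the absence of a barren plateau does not imply an inverse-polynomial gradient at a typical point, even for a bounded observable.

## 4 Conclusion and Outlook

For the circuits considered here, a variance bound and its classical estimate describe most initializations. The conversion costs a power for Pauli observables. For general observables it costs a further double logarithm in the exponent, and this is optimal.

Several questions remain. The constant $C$ given by our proof is large, and we do not claim that the dependence on $\delta$ in Theorem 1(i) is optimal. We do not know whether the double logarithm is needed for sums of polynomially many global Pauli strings, or whether two initial layers suffice in case (b). Shared parameters and fixed non-Clifford gates between the rotations are not covered. Finally, the results concern initialization and do not imply that training converges.

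## A Proof of Theorem 1

For a random variable $X\ge0$, put $\mathsf M[X]=(\mathbb E X^{-1/4})^{-4}$. Both $\operatorname{GM}$ and $\mathsf M$ are homogeneous of degree one. By the reverse Minkowski inequality, both are superadditive on nonnegative random variables.

**(A) Transfer matrices.** Commute all Clifford gates to the end of the circuit and absorb them into $H$. This permutes the coefficients of $H$ up to sign and leaves any initial layers unchanged. The remaining gates are rotations about Pauli strings $G_1,\dots,G_m$, in time order, with signs absorbed into the angles.

Represent $\rho$ by the vector $w=(\operatorname{Tr}Q\rho)_Q$, indexed by Pauli strings. The rotation about $G_j$ fixes the coordinate of each $Q$ commuting with $G_j$. The other strings form pairs $\{Q,Q'\}$ with $Q'\propto G_jQ$, and each pair of coordinates undergoes a planar rotation by $\pm\theta_j$. Differentiating in $\theta_j$ annihilates the commuting coordinates and shifts the angle by $\pi/2$, which does not affect its distribution.

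In all cases we may therefore write
$$F=c^{\mathsf T}T_m(\theta_m)\cdots T_1(\theta_1)\,w,$$
where $T_j$ rotates the pairs and multiplies the commuting coordinates by a constant $\kappa_j\in\{0,1\}$. For a function $h$ on Pauli strings, define
$$(\Pi_jh)(Q)=\begin{cases}\kappa_jh(Q)&\text{if }QG_j=G_jQ,\\ \tfrac12\big(h(Q)+h(Q')\big)&\text{otherwise.}\end{cases}$$
Averaging each $2\times2$ block gives
$$\mathbb E\big[T_j\operatorname{diag}(h)T_j^{\mathsf T}\big]=\mathbb E\big[T_j^{\mathsf T}\operatorname{diag}(h)T_j\big]=\operatorname{diag}(\Pi_jh). \tag{3}$$
This is the second-moment recursion of [3] in matrix form.

**(B) Pauli observables.** Let $H=P_\alpha$. Then $|F|\le1$. For a derivative, this follows from $\|\tfrac12[G,O]\|\le1$ whenever $\|O\|\le1$. We prove that
$$\operatorname{GM}[F]\cdot\max|F|\ \ge\ \mathbb E[F^2]. \tag{4}$$

For two assignments $x,y$ of the first $j$ angles, define
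$$\Sigma_j(x,y)=\mathbb E_{\theta_{>j}}\big[F(x,\theta_{>j})F(y,\theta_{>j})\big],\qquad A_j(x)=\max_y|\Sigma_j(x,y)|.$$
Then $A_0=\mathbb E[F^2]$ and $A_m(\theta)=|F(\theta)|\max|F|$. It suffices to show that, for each assignment $x$ of the first $j-1$ angles,
$$\mathbb E_t\log A_j(x,t)\ge\log A_{j-1}(x). \tag{5}$$
Indeed, the logarithms are bounded above, so (5) can be integrated successively to give (4).

The matrix $cc^{\mathsf T}$ is diagonal because $H$ is a single Pauli string. By (3), its average through the gates after $j$ is a diagonal matrix $D$. Fix assignments $x,y$ of the first $j-1$ angles, and let $w_x,w_y$ be the corresponding images of $w$. Then
$$\Sigma_j\big((x,t),(y,t')\big)=(T_j(t)w_x)^{\mathsf T}D\,(T_j(t')w_y).$$
Since $D$ is diagonal, the commuting coordinates contribute a constant, and the paired coordinates contribute a real bilinear form in $(\cos t,\sin t)$ and $(\cos t',\sin t')$. Hence there are $s\in\mathbb R$ and $b,b'\in\mathbb C$ with
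$$\Sigma_j\big((x,t),(y,t')\big)=s+\operatorname{Re}\big[e^{-it'}(be^{it}+b'e^{-it})\big].$$
Setting $t'=t$ and averaging gives $\Sigma_{j-1}(x,y)=s+\operatorname{Re}b$. Maximizing the absolute value over $t'$ instead gives
$$A_j(x,t)\ge|s|+|b+b'e^{-2it}|.$$
By Jensen's formula, the last term has geometric mean $\max(|b|,|b'|)$. Superadditivity now yields
$$\exp\mathbb E_t\log A_j(x,t)\ge|s|+|b|\ge|\Sigma_{j-1}(x,y)|.$$
Maximizing over $y$ proves (5), and hence (4).

It follows that $\operatorname{GM}[F]\ge\mathbb E[F^2]\ge V$, and (1) gives the tail bound.

For the upper bound, we check that $\mathbb EF=0$. For derivatives this follows from periodicity. For the loss, $V>0$ implies that some $G_j$ anticommutes with $P_\alpha$, and shifting the last such angle by $\pi$ reverses the sign of $F$. Jensen's inequality then gives $\operatorname{GM}[F]\le\sqrt V$. This proves (i).

**(C) The initial layers.** We turn to cases (a) and (b), with $\ell=2$ and $\ell=3$ respectively. Write $\omega$ for the $\ell n$ angles of the initial layers, and relabel the remaining angles as $\theta_1,\dots,\theta_m$. Put $u_m=c$ and $u_{j-1}=T_j(\theta_j)^{\mathsf T}u_j$. Then
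$$F(\theta,\omega)=\sum_{Q\ne I}u_0(Q)\,w_Q(\omega),\qquad\sum_Qu_0(Q)^2\le1.$$
Here $w_Q(\omega)$ is the expectation of $Q$ after the initial layers. If $F$ is a derivative in an initial angle, $w_Q$ denotes the derivative of that expectation.

For a trigonometric polynomial $g(\omega)=\sum_\nu\hat g(\nu)e^{i\nu\cdot\omega}$, write $\|g\|_p=(\mathbb E|g|^p)^{1/p}$ and
$$\|g\|_*^2=\sum_\nu|\hat g(\nu)|^2e^{2a|\nu|_1},\qquad a=\tfrac1{50}.$$

*Orthogonality.* Let $R_\sigma(\phi)R_{\sigma'}(\psi)$ be the last two initial rotations on some qubit. Consider the substitutions
$$(\phi,\psi)\mapsto(\phi+\pi,\psi),\qquad(\phi,\psi)\mapsto(-\phi,\psi+\pi).$$
Up to phase, they multiply this product on the left by $\sigma$ and by $\sigma'$, respectively. Each therefore multiplies $w_Q$ by the commutation sign of $Q$ with that Pauli matrix. For derivatives there may be a further sign, which is independent of $Q$.

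Any two distinct strings receive opposite signs under one such substitution on some qubit. The substitutions preserve the inner products of both $\|\cdot\|_2$ and $\|\cdot\|_*$, so the $w_Q$ are orthogonal for both. Also $\mathbb Ew_Q=0$ for $Q\neq I$, by orthogonality to $w_I=1$ or, for derivatives, by periodicity.

*Decay.* Put $h_0(Q)=\|w_Q\|_2^2$. We claim that
$$h_0(Q)\le(\sqrt3/2)^{|Q|}. \tag{6}$$
Each angle occurs with frequencies in $\{0,\pm1\}$, so differentiation does not increase $\|w_Q\|_2$. We may thus assume that $w_Q$ is undifferentiated. By (3),
$$h_0(Q)=\sum_Rp(R)\operatorname{Tr}(R\rho)^2,$$
where $R$ ranges over strings with the same support as $Q$, and $p$ is a product of distributions on $\{X,Y,Z\}$.

After two layers, each factor of $p$ is a permutation of $(\frac12,\frac12,0)$ or $(\frac12,\frac14,\frac14)$. Bloch vectors have length at most one, so $h_0(Q)\le2^{-|Q|}$ for product states.

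After three layers, each factor is a permutation of $(\frac12,\frac14,\frac14)$ or $(\frac14,\frac38,\frac38)$, and has squared norm at most $3/8$. For any state,
$$\sum_R\operatorname{Tr}(R\rho)^4\le\sum_R\operatorname{Tr}(R\rho)^2\le2^{|Q|},$$
because the reduced state on the support of $Q$ has purity at most one. Cauchy–Schwarz gives $h_0(Q)\le(3/8)^{|Q|/2}2^{|Q|/2}$, which proves (6).

The frequencies of $w_Q$ satisfy $|\nu|_1\le3|Q|$, and $e^{6a}\sqrt3/2<1$. Hence $\|w_Q\|_*\le1$. For every $\theta$, orthogonality now gives
$$\mathbb E_\omega F=0,\qquad\|F(\theta,\cdot)\|_*\le1,\qquad M(\theta):=\mathbb E_\omega[F^2]=\sum_Qh_0(Q)u_0(Q)^2. \tag{7}$$

**(D) The conditional variance is rarely small.** We show that
$$\mathbb E_\theta\big[M^{-1/4}\big]\le1/V. \tag{8}$$
The argument combines a two-point inequality with reverse Minkowski, as in Borell's proof of reverse hypercontractivity [19]. Put
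$$h_j=\Pi_jh_{j-1},\qquad N_j=\sum_Qh_j(Q)^4u_j(Q)^2.$$

Fix $\theta_{>j}$, which fixes $u_j$. A string commuting with $G_j$ contributes equally to $N_{j-1}$ and $N_j$, since $\kappa_j^2=\kappa_j^4$. A pair $\{Q,Q'\}$ contributes
$$\varrho^2\big(h_{j-1}(Q)^4\cos^2t+h_{j-1}(Q')^4\sin^2t\big)$$
to $N_{j-1}$, where $\varrho^2=u_j(Q)^2+u_j(Q')^2$ and $t$ is a shift of $\pm\theta_j$. By Lemma 1 below, the $\mathsf M$-mean of this term is at least $\varrho^2h_j(Q)^4$, which is the pair's contribution to $N_j$. Superadditivity gives
$$\mathbb E_{\theta_j}\big[N_{j-1}^{-1/4}\big]\le N_j^{-1/4}.$$
Iterating, $\mathbb E[N_0^{-1/4}]\le N_m^{-1/4}$.

We have $M\ge N_0$ because $h_0\le1$. Finally, $\mathbb E[ww^{\mathsf T}]=\operatorname{diag}(h_0)$, so (3), Hölder's inequality and $\sum_Qc_Q^2\le1$ give
$$V=\sum_Qc_Q^2h_m(Q)\le N_m^{1/4}.$$
This proves (8).

**(E) Cases (a) and (b).** By (8) and Markov's inequality, with probability at least $1-\delta/2$,
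$$M(\theta)\ge(v\delta/2)^4\ge e^{-4K}.$$
Fix such a $\theta$ and let $g=F(\theta,\cdot)-y$. By (7), $\|g\|_2^2=M+y^2$ and $\|g\|_*^2\le1+y^2$. Since $M\le1$, we obtain
$$\|g\|_2\ge e^{-2K},\qquad\|g\|_*\le e^{2K}\|g\|_2.$$
Apply Lemma 2 of Appendix B with parameters $2K$ and $\delta/2$. With probability at least $1-\delta/2$ over $\omega$,
$$|g|>\Big(\frac{\delta}{4K}\Big)^{2C_0K}e^{-2K}\ge(\delta/K)^{(4C_0+2)K},$$
where we used $K/\delta\ge4$. This proves (ii) in both cases.

**(F) Case (c).** We use the known Clifford compression of rotations acting on a stabilizer state [20, 21]. By (A), we may assume that the input is $|0^n\rangle$ and that the circuit contains only rotations.

We claim that the state after $j$ gates has the form $W(|\psi\rangle\otimes|0^{n-r}\rangle)$. Here $W$ is a Clifford unitary independent of the parameters. The state $|\psi\rangle$ is prepared from $|0^r\rangle$ by one $R_Y$ layer followed by Pauli rotations, using each of $\theta_1,\dots,\theta_j$ once, up to sign. The claim is trivial for $j=0$.

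For the induction step, let $G=W^\dagger G_{j+1}W$. If $G$ has only $I$ and $Z$ on the last $n-r$ qubits, the new gate acts as a Pauli rotation on $|\psi\rangle$.

Otherwise, after permuting those qubits, $G=\pm\sigma\otimes E$, with $\sigma\in\{X,Y\}$ on qubit $r+1$ and a Pauli string $E$ on the others. Combine the controlled-$E$ gate with control $r+1$ and, if needed, a phase gate on that qubit. This gives a Clifford unitary $W'$ with $W'^\dagger GW'=\pm Y_{r+1}$, which fixes every vector whose qubit $r+1$ is $|0\rangle$. The new state is
$$WW'\big(|\psi\rangle\otimes R_Y(\pm\theta_{j+1})|0\rangle\otimes|0^{n-r-1}\rangle\big).$$
The new rotation commutes with the gates preparing $|\psi\rangle$, so it can join the first layer. This proves the claim.

Consequently $\mathcal L=\langle\psi|H'|\psi\rangle$, where $H'=\langle0^{n-r}|W^\dagger HW|0^{n-r}\rangle$ has operator norm at most one. Prepending an $R_Z$ layer with new parameters changes only a global phase and puts the circuit in $\mathcal U_2$. Case (a) applies to the traceless part of $H'$, with any constant shift absorbed into $y$. This completes the proof of Theorem 1. ∎

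**(G) Extension to Pauli noise.** A Pauli channel remains one under Clifford conjugation, and acts on $w$ by a diagonal matrix with entries $\lambda_Q\in[-1,1]$. In (B), the matrix $D$ stays diagonal and $|F|\le1$ still holds. In (C), $u_0$ still has norm at most one. In (D), the channel replaces $h$ by $\lambda^2h$ in the forward direction, and $u$ by $\lambda u$ in the backward direction. Since $\lambda_Q^2\ge\lambda_Q^8$, the quantity $N$ does not decrease in the backward step. The rest of the proof is unchanged.

**Proof of Corollary 1.** The first claim follows from Theorem 1(i), equation (2) and the light-cone bounds of [3]. (If the variance is zero, both $\mathcal L_\alpha$ and $\Lambda^-_\alpha$ vanish.)

For the second claim, Corollary 1 of [3] gives $\operatorname{Var}[\mathcal L]\ge1/\operatorname{poly}(n)$ under exactly these assumptions on the circuit and input. Parseval's identity gives $\sum_k\operatorname{Var}[\partial_k\mathcal L]\ge\operatorname{Var}[\mathcal L]$, so one of the polynomially many derivatives has inverse-polynomial variance. Apply case (a) to that derivative, with observable $H/\|H\|_2$ and $\delta=1/\log n$. ∎

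**Proof of Corollary 2.** Write $\chi$ for the angles of the two final layers and $\theta$ for the others. Then
$$F=\sum_{Q\ne I}z_Q(\chi)f_Q(\theta).$$
Here $z_Q$ is the coefficient of $Q$ in $H$ conjugated through the final layers, and $f_Q$ is the loss of $Q$ for the remaining circuit. If $F$ is a derivative, the corresponding factor is differentiated.

The substitutions of (C), with the two rotations exchanged, multiply the final layers on the right by Pauli matrices. So the $z_Q$ are orthogonal and have mean zero. Put $b_Q=\mathbb E[z_Q^2]$. Then $\sum_Qb_Q\le1$, and
$$M(\theta):=\mathbb E_\chi[F^2]=\sum_Qb_Qf_Q^2\le1,\qquad V=\sum_Qb_Q\mathbb E[f_Q^2].$$
Superadditivity, (4) and Cauchy–Schwarz give
$$\operatorname{GM}[M]\ge\sum_Qb_Q\big(\mathbb E[f_Q^2]\big)^2\ge V^2.$$
By (1), $\sqrt M\ge V^{2/\delta}$ with probability at least $1-\delta/2$.

For fixed $\theta$, the frequencies of $F$ in $\chi$ satisfy $|\nu|_1\le2q$, so $\|F\|_*\le e^{2aq}\sqrt M$. Lemma 2, with parameters $2+q+\log(1/\delta)$ and $\delta/2$, gives $|F|\ge\gamma\sqrt M$ with conditional probability at least $1-\delta/2$. ∎

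**Lemma 1.** *For $x,y\ge0$ and a uniform angle $t$,*
$$\mathsf M\big[x^4\cos^2t+y^4\sin^2t\big]\ge\Big(\frac{x+y}2\Big)^4.$$

*Proof.* The case $x=y=0$ is trivial. Otherwise, scale so that $x^2=1+r$ and $y^2=1-r$. The expression in brackets becomes $|1+re^{2it}|^2$, and we must show that $\mathbb E|1+re^{2it}|^{-1/2}\le2/(x+y)$.

For $|r|<1$, Parseval's identity for $(1+rz)^{-1/4}$ gives
$$\mathbb E|1+re^{2it}|^{-1/2}=\sum_{j\ge0}\binom{-1/4}{j}^2r^{2j}.$$
On the other side,
$$\frac2{x+y}=\frac{\sqrt{1+r}-\sqrt{1-r}}r=\sum_{j\ge0}2\binom{1/2}{2j+1}r^{2j}.$$
Both series start with 1. The ratios of consecutive coefficients are, respectively,
$$\frac{j+1/4}{j+1}\cdot\frac{j+1/4}{j+1}\qquad\text{and}\qquad\frac{j+1/4}{j+1}\cdot\frac{j+3/4}{j+3/2}.$$
The first ratio is smaller, so the inequality holds term by term. Fatou's lemma covers $|r|=1$. ∎

## B A Dimension-Free Small-Ball Inequality

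Throughout this appendix, $C_0,C_1,\dots\ge1$ are absolute constants, and $\mu$ is the uniform probability measure on a torus of arbitrary dimension.

**Lemma 2.** *Let $K\ge2$ and $e^{-K}\le\delta<1$. If $g\neq0$ is a real trigonometric polynomial with $\|g\|_*\le e^K\|g\|_2$, then*
$$\mu\big\{|g|\le(\delta/K)^{C_0K}\|g\|_2\big\}\le\delta.$$

*Proof.* Normalize $\|g\|_*=1$, so that $e^{-K}\le\|g\|_2\le1$. Suppose that $E=\{|g|\le\varepsilon\}$ has measure greater than $\delta$. We bound $\varepsilon$ from below by finding a line that starts where $g$ is large and meets $E$ in a set of substantial length.

**(A) A set of large values.** Weissler's theorem [22] states that, for $0<r<1$, the Fourier multiplier $r^{|\nu|}$ on the circle is a contraction from $L^2$ to $L^p$ with $p=1+r^{-2}$. By Minkowski's integral inequality, the same holds for $r^{|\nu|_1}$ on any torus. Thus $\|g\|_p\le1$ for $p=1+e^{2a}>2$.

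Let $B=\{|g|\ge e^{-K}/2\}$. Hölder's inequality gives
$$\tfrac34e^{-2K}\le\mathbb E[g^2\mathbf 1_B]\le\mu(B)^{1-2/p},$$
so $\mu(B)\ge e^{-C_1K}$. Let $\beta$ be $\mu$ conditioned on $B$. Its density is at most $e^{C_1K}$, so its relative entropy satisfies $D(\beta\|\mu)\le C_1K$.

**(B) A random line meets $E$.** Draw $x\sim\beta$ and an independent vector $y$ with independent uniform entries in $[-\pi,\pi]$. Put $\tau=\delta^2/(2C_1K)$, fix $t\in[1,1+\tau]$, and let $S=\{i:|ty_i|>\pi\}$. Each coordinate lies in $S$ with probability $1-1/t\le\tau$.

Condition on $S$ and $(y_i)_{i\in S}$. The coordinates of $x+ty$ in $S$ then form a translate of $x_S$. The other coordinates are uniform on the torus and independent of $x$. By convexity of relative entropy, the law $\beta^t$ of $x+ty$ satisfies
$$D(\beta^t\|\mu)\le\mathbb E_S\,D(\beta_S\|\mu_S),$$
where the subscripts denote marginals.

We bound the right side by the usual proof of Shearer's inequality. The chain rule writes $D(\beta\|\mu)=\sum_id_i$, where $d_i\ge0$ is the average relative entropy of $x_i$ given all earlier coordinates. By convexity, conditioning on fewer coordinates can only decrease this quantity. Hence $D(\beta_S\|\mu_S)\le\sum_{i\in S}d_i$, and
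$$D(\beta^t\|\mu)\le\tau C_1K=\delta^2/2.$$
Pinsker's inequality gives $\beta^t(E)\ge\mu(E)-\delta/2>\delta/2$.

The set $J=\{t\in[1,1+\tau]:x+ty\in E\}$ therefore has expected length at least $\tau\delta/2$. Its length never exceeds $\tau$, so with probability at least $\delta/4$,
$$|J|\ge\frac{\tau\delta}4=\frac{\delta^3}{8C_1K}. \tag{9}$$

**(C) Growth along the line.** The function $\Gamma(\zeta)=g(x+\zeta y)$ is entire. If $|\operatorname{Im}\zeta|\le a/\pi$, then for every $y$,
$$\mathbb E_{x\sim\mu}|\Gamma(\zeta)|^2=\sum_\nu|\hat g(\nu)|^2e^{-2(\nu\cdot y)\operatorname{Im}\zeta}\le\|g\|_*^2=1.$$
For $x\sim\beta$, this expectation is at most $e^{C_1K}$.

Let $b=a/(2\pi)$ and $\mathcal O=\{\zeta:-1<\operatorname{Re}\zeta<3,\ |\operatorname{Im}\zeta|<b\}$. By the sub-mean value inequality, $\sup_{\mathcal O}|\Gamma|^2$ is at most $(\pi b^2)^{-1}$ times the integral of $|\Gamma|^2$ over the $b$-neighborhood of $\mathcal O$. Hence $\mathbb E\sup_{\mathcal O}|\Gamma|^2\le C_2e^{C_1K}$. Since $\delta\ge e^{-K}$, Markov's inequality shows that, with probability at least $1-\delta/8$,
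$$\sup_{\mathcal O}|\Gamma|\le e^{C_3K}. \tag{10}$$

**(D) Conclusion.** Some pair $(x,y)$ with $x\in B$ satisfies both (9) and (10). For this pair, $|\Gamma(0)|\ge e^{-K}/2$ and $|\Gamma|\le\varepsilon$ on $J$. Lemma 3 below, applied to $e^{-C_3K}\Gamma$, gives
$$\varepsilon\ge\Big(\tfrac12e^{-(C_3+1)K}\Big)^{C_4\log(8eC_1K/\delta^3)}\ge(\delta/K)^{C_5K}.$$
The lemma follows with $C_0=C_5+1$. ∎

The next statement is a classical estimate of Cartan–Remez type (compare Lemma B of [18]). We prove the form that we need.

**Lemma 3.** *Let $\Gamma$ be holomorphic on the rectangle $\mathcal O$ above, with $|\Gamma|\le1$. If $J\subset[1,2]$ has positive length, then*
$$\sup_J|\Gamma|\ge|\Gamma(0)|^{C_4\log(e/|J|)}.$$

*Proof.* Assume $\Gamma(0)\ne0$. Map $\mathcal O$ conformally onto the unit disc, fixing 0 with positive derivative. By symmetry, this map is real and increasing on the real segment. It sends $J$ to a set $J'\subset[0,r]$ with $|J'|\ge c'|J|$, where $r<1$ and $c'>0$ are absolute constants.

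On the disc, the Blaschke factorization over the zeros $z_j$ gives
$$-\log|\Gamma|=u+\sum_jg_j,\qquad g_j(z)=\log\left|\frac{1-\bar z_jz}{z-z_j}\right|\ge0,$$
where $u\ge0$ is harmonic. It suffices to bound the average of each summand over $J'$ by $C_4\log(e/|J|)$ times its value at 0.

Put $r'=(1+r)/2$. For $u$, and for $g_j$ with $|z_j|\ge r'$, the bound follows from Harnack's inequality on $\{|z|<r'\}$. If $|z_j|<r'$, then $g_j(0)\ge\log(1/r')$. Moreover, $g_j(z)\le\log(2/|z-\operatorname{Re}z_j|)$ for $z\in J'$. Among sets of length $|J'|$, the average of this last function is largest on the interval centered at $\operatorname{Re}z_j$, where it equals $\log(4e/|J'|)$. ∎

## C Proof of Theorem 2

Put $x_i=\cos\omega_i$. For a diagonal observable, the loss is obtained by replacing each $Z_i$ with $x_i$ in its Pauli expansion. In particular, it does not depend on $\phi$.

For (i), $\mathcal L=\prod_ix_i$, and $\operatorname{GM}[x_i]=\mathbb E[x_i^2]=1/2$. For (ii) and (iii), we construct a loss that approximately vanishes to high order in the collective variable $n^{-1/2}\sum_ix_i$.

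**(A) The observable.** Let $d$ be a sufficiently large odd integer and let $n\ge e^{2d}$. Put $\lambda_j=(2j-d)/\sqrt d$ for $0\le j\le d$, and define
$$\mathcal J[\Phi]=(2i)^{-d}\sum_{j=0}^d(-1)^{d-j}\binom dj\Phi(\lambda_j).$$
This functional satisfies
$$\mathcal J[e^{i\lambda t}]=\sin^d(t/\sqrt d),\qquad|\mathcal J[\Phi]|\le\max|\Phi|,\qquad|\mathcal J[\Phi]|\le d^{-d/2}\max|\Phi^{(d)}|, \tag{11}$$
where the maxima are over $[-\sqrt d,\sqrt d]$. The last bound holds because the sum is a $d$-th finite difference with step $2/\sqrt d$.

With $S=n^{-1/2}\sum_iZ_i$, set
$$H=e^{-d/4}\,\mathcal J\big[e^{\lambda^2/4}e^{i\lambda S}\big].$$
Pairing $j$ with $d-j$ shows that $H$ is a real odd function of $S$, so it is Hermitian and traceless. By (11), $\|H\|\le1$. The loss is
$$\mathcal L=e^{-d/4}\mathcal J[\Phi_x],\qquad\Phi_x(\lambda)=e^{\lambda^2/4}\prod_{k=1}^n\Big(\cos\frac\lambda{\sqrt n}+ix_k\sin\frac\lambda{\sqrt n}\Big).$$

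**(B) The variance is large.** All the $Z_i$ have the same coefficient $c_Z$ in $H$. For real $|\lambda|\le\sqrt d$,
$$\sqrt n\,\sin\frac\lambda{\sqrt n}\,\cos^{n-1}\frac\lambda{\sqrt n}=\lambda e^{-\lambda^2/2}\big(1+O(d^2/n)\big).$$
Therefore
$$\sqrt n\,c_Z=e^{-d/4}\Big(\mathcal J\big[i\lambda e^{-\lambda^2/4}\big]+O(d^2/n)\Big).$$

Let $X$ be a Gaussian variable with density $e^{-t^2}/\sqrt\pi$. Then $i\lambda e^{-\lambda^2/4}=2\,\mathbb E[Xe^{i\lambda X}]$, so (11) gives
$$\mathcal J\big[i\lambda e^{-\lambda^2/4}\big]=2\,\mathbb E\big[X\sin^d(X/\sqrt d)\big].$$
The integrand is nonnegative for $|X|\le\pi\sqrt d$, at least $|X|(\sin1)^d$ for $\sqrt d\le|X|\le2\sqrt d$, and at least $-|X|$ everywhere. Since $\mathbb E[|X|\mathbf 1_{|X|\ge t}]=e^{-t^2}/\sqrt\pi$, the right side is at least
$$\frac2{\sqrt\pi}\Big[(\sin1)^d\big(e^{-d}-e^{-4d}\big)-e^{-\pi^2d}\Big].$$
For large $d$ this exceeds $e^{-5d/4}$, because $\sin1>e^{-1/4}$. Using $n\ge e^{2d}$, we obtain $c_Z\ge e^{-2d}/\sqrt n$. Orthogonality of the monomials in the $x_i$ then gives
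$$\operatorname{Var}[\mathcal L]\ge\frac{nc_Z^2}2\ge\frac{e^{-4d}}2,\qquad\operatorname{Var}[\partial_{\omega_i}\mathcal L]\ge\frac{c_Z^2}2\ge\frac{e^{-4d}}{2n}. \tag{12}$$

**(C) Typical values are small.** Define
$$\xi=\frac1{\sqrt n}\sum_ix_i,\qquad\eta=\frac1n\sum_ix_i^2-\frac12.$$
Let $0<s\le\sqrt d$ and $R=d/s\ge\sqrt d$, and suppose that $n\ge R^8$. Consider any $x\in[-1,1]^n$ with
$$|\xi|\le s+2/\sqrt n,\qquad|\eta|\le2n^{-1/4}.$$
For complex $|\lambda|\le2R$, expanding the logarithm of each factor of $\Phi_x$ gives
$$\Phi_x(\lambda)=\exp\Big(i\lambda\xi+\tfrac12\lambda^2\eta+O(|\lambda|^3/\sqrt n)\Big).$$
Hence $|\Phi_x(\lambda)|\le C_6e^{2d}$ on this disc, for an absolute constant $C_6$. Cauchy's estimate on discs of radius $R$ gives, on $[-\sqrt d,\sqrt d]$,
$$|\Phi_x^{(d)}|\le d!\,R^{-d}C_6e^{2d}\le C_6(e^2s)^d.$$
By (11), $|\mathcal L|\le C_6(e^2s/\sqrt d)^d$ throughout this region of $x$.

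Now consider the event $\mathcal E_s=\{|\xi|\le s,\ |\eta|\le n^{-1/4}\}$. On $\mathcal E_s$, replacing any one $x_i$ by $\pm1$ keeps $x$ in the region above. Since $\mathcal L$ is affine in $x_i$, the derivative $|\partial_{\omega_i}\mathcal L|$ is at most the larger of the two resulting values of $|\mathcal L|$. So on $\mathcal E_s$,
$$\max\big(|\mathcal L|,\|\nabla\mathcal L\|_\infty\big)\le C_6\Big(\frac{e^2s}{\sqrt d}\Big)^d. \tag{13}$$
Chebyshev's inequality gives $\Pr[|\eta|>n^{-1/4}]\le n^{-1/2}$.

**(D) Proof of (ii).** Let $d$ be the largest odd integer with $e^{-4d}\ge2v$. By (12), $\operatorname{Var}[\mathcal L]\ge v$. Since $\delta\ge v$, we have $d\ge K/9$ when $v_0$ is small.

Take $s=2\delta$ and let $n\to\infty$. By the central limit theorem and concavity of the error function,
$$\Pr[\mathcal E_s]\to\operatorname{erf}(2\delta)\ge2\delta\operatorname{erf}(1)>\delta.$$
For large $n$, (13) therefore holds with probability greater than $\delta$. When $v_0$ is small, its right side is at most
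$$(\delta K^{-1/4})^d\le(\delta/K)^{K/36}.$$

**(E) Proof of (iii).** Let $d$ be the largest odd integer with $d\le\frac12\log n$, and take $s=d^{1/4}$. The conditions $n\ge e^{2d}$ and $n\ge R^8=d^6$ hold for large $n$. We have $c_Z\ge n^{-3/2}$, so $H$ is mixed, and (12) gives the stated variances.

By Chebyshev's inequality,
$$\Pr[\mathcal E_s]\ge1-\frac1{2\sqrt d}-\frac1{\sqrt n}=1-o(1).$$
On this event, (13) gives
$$|\mathcal L|+\|\nabla\mathcal L\|_1\le(n+1)\,C_6\big(e^2d^{-1/4}\big)^d=n^{-(1/8-o(1))\log\log n}.$$
Thus (ii) and (iii) both hold with $c_*=1/36$. ∎
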